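# Finite-time Pose Estimation on SE(3) under Bounded Noise: Order-Optimal Failure Rates for Memoryless Hölder-continuous Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much of the almost global, finite-time convergence of a continuous pose estimator survives bounded sensor noise. The initial attitude estimate is uniformly distributed, and the noise is arbitrary but independent of it. Consider memoryless estimators whose attitude correction is Hölder continuous with exponent $\beta\in(0,1)$ and constant $k$. For small $\sigma$ and large $kT$, the least worst-case probability of an attitude error of at least $90^\circ$ at time $T$ is
$$\exp\big(-\Theta(kT\sigma^{\beta-1})\big),\qquad \sigma=\epsilon+(\eta/k)^{1/\beta},$$
where $\epsilon$ and $\eta$ bound the point cloud and rate gyro errors. One explicit estimator attains this order without knowing the noise bounds. With exact gyros, internal states that enter with a fixed Lipschitz constant do not improve the order. The upper bound comes from a theorem on perturbed finite-time gradient flows of Morse functions on compact manifolds, which is a quantitative, non-Lipschitz counterpart of the robustness theorem of Angeli and Praly. Finite-time stability alone does not give such robustness. The attitude equations of a recent finite-time pose estimator are shown to converge almost globally without noise. Yet arbitrarily small point cloud noise can hold them near a $180^\circ$ error forever, from an open set of initial conditions.

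**Keywords:** finite-time stability, pose estimation, almost global stability, measurement noise, topological obstruction, Morse function.

## 1 Introduction

An autonomous vehicle that navigates with point cloud and velocity sensors must be able to recover from an arbitrarily wrong pose estimate. The attitude part of the pose lies in the compact group SO(3), so a continuous estimator evolving on SE(3) can be at best almost globally stable (Bhat and Bernstein, 2000b). The complementary filter (Mahony et al., 2008) and the variational pose estimator (Izadi and Sanyal, 2016) achieve this. Being smooth, they recover arbitrarily slowly near their exceptional sets. Hybrid observers (Berkane et al., 2017) and observers in an ambient vector space (Batista et al., 2012) avoid the obstruction by jumping or by leaving the group.

Hölder-continuous designs remain continuous, stay on the group, and converge in finite time. Examples are the attitude estimator of Hamrah et al. (2021) and the finite-time stable pose estimator (FTS-PE) of Hashkavaei et al. (2026), which is the starting point of this work. Such designs are expected to be both faster and more robust than smooth ones. Near the desired equilibrium, this expectation is supported by Bhat and Bernstein (2000a). However, the gains are also non-Lipschitz at the undesired equilibria, where linearization is unavailable and solutions are not unique. Hashkavaei et al. infer the domain of attraction from the Lipschitz case, and their robustness analysis treats noise in the velocities.

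For smooth systems, robustness of almost global stability is well understood. Angeli (2004) introduced almost global input-to-state stability, and Vasconcelos et al. (2011) studied it for rotational motion. Angeli and Praly (2011) proved robustness to small disturbances for gradient-like systems with exponentially unstable undesired equilibria. The non-autonomous saddle avoidance theorem of Muşat and Boumal (2026) also requires a linear approximation. Murray et al. (2019) and Baranwal et al. (2022) bound the time that unperturbed rescaled gradient flows spend near saddles. The avoidance proof of Murray et al. is a change of time, which noise destroys. In the other direction, Mayhew and Teel (2011) show that small noise, chosen for a given initial condition, can prevent convergence. This does not measure the set that a single noise signal can detain.

This work measures that set. The key results are as follows.

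1. For every Morse function on a compact manifold, the $\beta$-Hölder gradient flow with small noise of size $\sigma$ settles near a local minimum by time $T_0+t$, outside a set of volume $C\exp(-ct\sigma^{\beta-1})$. This yields a pose estimator with the same attitude guarantee (Theorems 1 and 2).
2. No memoryless $\beta$-Hölder estimator has an exponent of larger order, under either point cloud or gyro noise. For point cloud noise, the limit extends to estimators that are Lipschitz in their own states, or that read those states with errors (Theorem 3 and Corollary 1).
3. Both endpoints of the Hölder range behave differently. Lipschitz estimators have an exponent that stays bounded as the noise vanishes. The unit vector gain, $\beta=0$, can be trapped on an open set (Proposition 1).
4. For every choice of gains, the FTS-PE can be trapped on an open set by arbitrarily small point cloud noise (Theorem 4).

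Several classical ideas are used. These are indefinite quadratic forms on differences of solutions (Lewowicz, 1980; Forni and Sepulchre, 2019), smoothing by dither (Zames and Shneydor, 1976), covering arguments as in invariance entropy (Colonius and Kawan, 2009), and vibrational stabilization (Meerkov, 1980). A related fractional exponent occurs for a scalar non-Lipschitz equation with white noise (Gradinaru et al., 2001).

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 develops volume estimates near critical points, which give the upper bounds in Section 5. Section 6 proves the matching lower bounds. Section 7 treats other estimation schemes, and Section 8 concludes.

## 2 Mathematical Preliminaries

For $v\in\mathbb R^3$, $v^\times$ denotes the cross product matrix, and $\operatorname{vex}$ is the inverse of $v\mapsto v^\times$. The group SO(3) carries the bi-invariant metric in which $Qv^\times$ has length $|v|$. Thus $\operatorname{dist}(Q,Q')$ is the rotation angle of $Q^{\mathsf T}Q'$. The normalized Haar measure is $\mu$.

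If $\dot Q=Q\omega^\times-\zeta^\times Q$ and $\dot Q'=Q'\omega'^\times-\zeta^\times Q'$, then almost everywhere
$$\Big|\frac{d}{dt}\operatorname{dist}(Q,Q')\Big|\le|\omega-\omega'|.\tag{1}$$
Indeed, $Y=Q^{\mathsf T}Q'$ satisfies $\dot Y=Y(\omega'-\omega)^\times+[Y,\omega^\times]$, and the commutator does not change the rotation angle.

For $\beta\in(0,1)$, define $\phi(v)=|v|^{\beta-1}v$ and $\phi(0)=0$ on any inner product space. For $v\ne0$,
$$D\phi(v)=|v|^{\beta-1}\Big(I-(1-\beta)\frac{vv^{\mathsf T}}{|v|^2}\Big),\tag{2}$$
$$|\phi(v)-\phi(v')|\le C\min\big\{|v-v'|^\beta,\ |v|^{\beta-1}|v-v'|\big\}.\tag{3}$$
Inequality (3) follows from (2) when $|v-v'|\le|v|/2$, and from the triangle inequality otherwise. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1 (averaging).** *Let $X_S(t,x)$ be vector fields, jointly continuous in $(S,t,x)$, where $S$ ranges over a compact metric space with a probability measure $\chi$. There are piecewise constant signals $S_i(t)$ such that every uniform limit on $[0,T]$ of solutions of $\dot x=X_{S_i(t)}(t,x)$, as $i\to\infty$, solves $\dot x=\int X_S(t,x)\,d\chi(S)$.*

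**Proof.** Partition the parameter space into finitely many cells of diameter at most $1/i$. In each time interval of length $1/i$, let $S_i$ dwell at one point of each cell for a time proportional to the measure of that cell. Uniform continuity allows passage to the limit in the integral equation. ∎

## 3 Pose Estimation from Noisy Point Cloud Data

### 3.1 Measurement Model

The model is that of Hashkavaei et al. (2026). The pose $(R,b)$ satisfies $\dot R=R\Omega^\times$ and $\dot b=R\nu$, with continuous velocities. Finitely many non-coplanar points $q_i$, with centroid $\bar q$, are fixed in the inertial frame. The unit of length is chosen so that $|q_i-\bar q|\le1$. With $a_i=R^{\mathsf T}(q_i-b)$, the measurements are
$$a_i^m=a_i+\wp_i,\qquad \Omega^m=\Omega+\delta_\Omega,\qquad \nu^m=\nu+\delta_\nu .$$
The noise signals are measurable functions of time with $|\wp_i|\le\epsilon$, $|\delta_\Omega|\le\eta$ and $|\delta_\nu|\le\eta_\nu$. A bar denotes the mean over $i$.

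Let $D$ and $E^m$ have as columns the pairwise differences of the $q_i$ and of the $a_i^m$. Fix $K=\operatorname{diag}(k_1,k_2,k_3)$ with $k_1>k_2>k_3>0$, and set $L=K(DD^{\mathsf T})^{-1}D(E^m)^{\mathsf T}$. For an attitude estimate $\hat R$, the error is $Q=R\hat R^{\mathsf T}$. Then
$$L\hat R^{\mathsf T}=(K+N(t))Q,\qquad |N(t)|\le C\epsilon,\tag{4}$$
where $N$ does not depend on the estimate.

Point cloud noise is called *rigid* if $\wp_i=R^{\mathsf T}(S^{\mathsf T}-I)(q_i-\bar q)$ for a rotation $S(t)$ with $\operatorname{dist}(S,I)\le\epsilon$. The sensor then reports an undistorted cloud with the correct centroid and with attitude $SR$. The estimator sees the error $Q^m=SQ$, and $L\hat R^{\mathsf T}=KQ^m$.

### 3.2 Potential Function

Define
$$U(Q)=\operatorname{tr}K(I-Q),\qquad s(Q)=\operatorname{vex}(KQ-Q^{\mathsf T}K),\qquad B(Q)=\operatorname{tr}(KQ)I-Q^{\mathsf T}K.$$
Along $\dot Q=Q\omega^\times$, one has $\dot U=s\cdot\omega$ and $\dot s=B\omega$. The function $U$ is Morse, and its critical points are $I$ and the three diagonal half-turns (Hashkavaei et al., 2026, Lemma 1). At these points $B$ is the Hessian, and inspection shows that $I$ is the only local minimizer. The measured version of $s$ is $s_L=\operatorname{vex}(L\hat R^{\mathsf T}-\hat RL^{\mathsf T})$.

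### 3.3 Estimators and Their Failure Probability

Write the attitude estimate as $\dot{\hat R}=\hat R\hat\Omega^\times$ with $\hat\Omega=\Omega^m-\hat R^{\mathsf T}\omega$, where $\omega$ is the correction. Then
$$\dot Q=Q\omega^\times-\zeta^\times Q,\qquad \zeta=R\delta_\Omega .\tag{5}$$

An estimator belongs to the class $\mathcal H(\beta,k,\ell)$ if, under rigid noise and exact velocity measurements,
$$\omega=f(t,Q^m,\hat R,z),\qquad \dot z=h(t,Q^m,\hat R,z).$$
Here $z$ is a finite-dimensional vector of internal states with a fixed initial value. The maps $f,h$ are continuous, and at each $t$ their increments satisfy
$$|f-f'|+|h-h'|\le k\operatorname{dist}(Q^m,Q^{m\prime})^\beta+\ell\big(\operatorname{dist}(\hat R,\hat R')+|z-z'|\big).\tag{6}$$
The dependence on $t$ absorbs the measured velocities and centroid. An estimator is *memoryless*, of class $\mathcal H_0(\beta,k)$, if $\omega=f(t,Q^m)$ with the same $f$ for every gyro noise.

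The *failure probability* of an estimator is
$$P(T)=\sup_{\text{noise}}\ \mu\big\{Q(0):\ \text{some solution has }\operatorname{dist}(Q(T),I)\ge\pi/2\big\}.\tag{7}$$
The noise may be chosen with knowledge of the estimator, the motion and $T$. It is the same for all initial estimates.

## 4 Preliminary Concepts for Escape from Critical Points

### 4.1 Perturbed Gradient Dynamics

Let $\mathcal M$ be a compact Riemannian manifold without boundary, and let $U$ be any smooth Morse function on it, with critical points $x_1,\dots,x_m$. Consider
$$\dot x=-\phi\big(\nabla U(x)+n(t,x)\big)+u(t,x),\qquad \|n(t,\cdot)\|_{C^1}\le\sigma,\quad \|u(t,\cdot)\|_{C^1}\le\sigma^\beta.\tag{8}$$
The vector fields $n,u$ are measurable in $t$ and $C^1$ in $x$. Solutions are understood in the sense of Carathéodory. They exist for all time but need not be unique.

Put $g=\nabla U+n$. For $0\le\gamma\le\sigma$, define the effective gain and the regularized field
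$$\lambda_\gamma=(|g|^2+\gamma^2)^{(\beta-1)/2},\qquad X_\gamma=-\lambda_\gamma g+u.$$
Thus $X_0$ is the field in (8), with $\lambda_0=\infty$ and $\lambda_0g=0$ where $g=0$. For $\gamma>0$, the flow consists of $C^1$ diffeomorphisms. Moreover,
$$|X_\gamma|\le C,\qquad \lambda_\gamma\ge c,\qquad |\operatorname{div}X_\gamma|\le C_1\lambda_\gamma,\tag{9}$$
where the last bound is for $\gamma>0$. Throughout this section $\sigma$ is sufficiently small, and constants depend only on $(\mathcal M,U,\beta)$.

The gain has no upper bound that is uniform in $\gamma$. Passage near one saddle can therefore compress volume strongly before the next saddle is reached. The estimates below handle this by measuring both expansion and compression in terms of $\int\lambda_\gamma\,dt$.

### 4.2 Local Estimates

Let $\mathcal B_j$ and $\mathcal B_j^+$ be the open balls about $x_j$ of radii $r$ and $2r$. Take $r$ so small that the $\mathcal B_j^+$ are disjoint normal coordinate balls, and $U-U(x_j)\ge c\operatorname{dist}(\cdot,x_j)^2$ on $\mathcal B_j^+$ whenever $x_j$ is a local minimizer.

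**Lemma 2.** *For $r$ small enough there is $c_0>0$ with the following property. Let $x_j$ not be a local minimizer, and let $\gamma>0$, $t_0\le t_1$ and $l\ge0$. Let $Z$ be the set of values $x(t_0)$ of solutions of $\dot x=X_\gamma$ that stay in $\mathcal B_j^+$ on $[t_0,t_1]$ and satisfy $\int_{t_0}^{t_1}\lambda_\gamma\,dt\ge l$. Then $\operatorname{vol}Z\le Ce^{-c_0l}$.*

**Proof.** Use normal coordinates, and let $A$ be the Hessian at $x_j$. The metric is $I+O(r)$, while $g=O(r+\sigma)$ and $Dg=A+O(r+\sigma)$. Differentiation gives
$$DX_\gamma=-\lambda_\gamma\big(HA+O(r+\sigma^\beta)\big),\qquad H=I-(1-\beta)\frac{gg^{\mathsf T}}{g^{\mathsf T}g+\gamma^2}\succeq\beta I .$$
Since $A$ is invertible, for small $r$ and $\sigma$,
$$-\delta^{\mathsf T}A\,DX_\gamma\,\delta\ge c\lambda_\gamma|\delta|^2\qquad\text{for all }\delta.\tag{10}$$
Let $\mathcal W(\delta)=-\delta^{\mathsf T}A\delta$. By (10), solutions of the variational equation satisfy $\dot{\mathcal W}\ge2c_0\lambda_\gamma|\mathcal W|$ for some $c_0>0$. Integrating (10) along a segment shows that $\mathcal W(x-x')$ is nondecreasing for any two solutions in the convex set $\mathcal B_j^+$.

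Let $\Pi$ be the orthogonal projection onto the negative eigenspace $E_-\neq\{0\}$ of $A$. Then $\mathcal W(\delta)\le C|\Pi\delta|^2$ for all $\delta$, and $\mathcal W(\delta)\ge c|\delta|^2$ on $E_-$.

Intersect $Z$ with an affine subspace parallel to $E_-$. On this slice the map $x(t_0)\mapsto\Pi x(t_1)$ is injective, because $\mathcal W(x-x')$ stays positive. Its derivative stretches every vector by at least $ce^{c_0l}$, and its image is bounded. By the change of variables formula, the slice has measure at most $Ce^{-c_0l}$. Fubini's theorem completes the proof. ∎

Fix such an $r$, and put $G=\{|\nabla U|\le8^{1/\beta}\sigma\}$. Every point of $G$ lies within $C\sigma$ of a critical point, and its value of $U$ is within $C\sigma^2$ of the critical value.

**Lemma 3.** *For $0\le\gamma\le\sigma$, the following hold along every solution of $\dot x=X_\gamma$.*

(i) *Outside $G$, $\dot U\le-\frac18|\nabla U|^{1+\beta}$. On $G$, $|\dot U|\le C\sigma^{1+\beta}$ and $\lambda_\gamma\ge c\sigma^{\beta-1}$.*

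(ii) *$U(x(t'))\le U(x(t))+C\sigma^2$ whenever $t'\ge t$.*

(iii) *There are smaller open balls $\mathcal B_j^-$ about $x_j$, independent of $\sigma$, such that a solution that visits $\mathcal B_j^-$ and then leaves $\mathcal B_j$ never returns to $\mathcal B_j^-$. If $x_j$ is a local minimizer, a solution that visits $\mathcal B_j^-$ never leaves $\mathcal B_j$.*

**Proof.** Outside $G$,
$$\langle\nabla U,g\rangle\ge\tfrac12|\nabla U|^2,\qquad \lambda_\gamma\ge\tfrac12|\nabla U|^{\beta-1},\qquad |u|\le\tfrac18|\nabla U|^\beta .$$
On $G$, $|g|\le C\sigma$. These bounds give (i).

By (i), $U$ can increase only while its value lies in a union of $m$ closed intervals of length $C\sigma^2$. No level outside this union can be crossed upward, which gives (ii).

The speed is bounded, so crossing the annulus between radii $r/2$ and $r$ lowers $U$ by at least $3\kappa$, with $\kappa>0$ independent of $\sigma$. Choose $\mathcal B_j^-$ of radius less than $r/2$ on which $|U-U(x_j)|\le\kappa$. By (ii), from the exit time onward,
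$$U\le U(x_j)-2\kappa+2C\sigma^2<U(x_j)-\kappa .$$
This excludes a return. At a local minimizer it excludes the exit itself. ∎

### 4.3 Accumulated Gain

Let $\mathcal O$ be the union of the balls $\mathcal B_j^-$ about the critical points that are not local minimizers. Along a solution, define
$$\Lambda_\gamma=\int_0^\infty\mathbf 1_{\mathcal O}(x(t))\,\lambda_\gamma(t,x(t))\,dt .$$

**Lemma 4.** *For $0<\gamma\le\sigma$ and $l\ge0$, $\operatorname{vol}\{x(0):\Lambda_\gamma>l\}\le Ce^{-cl}$.*

**Proof.** For each component $\mathcal B_j^-$ of $\mathcal O$ that the solution visits, take the smallest time interval containing all these visits. By Lemma 3(iii), the solution stays in $\mathcal B_j$ during that interval. The intervals are therefore disjoint. List them in order of time as $I_1,I_2,\dots$; there are at most $m$.

Before $I_1$ and between consecutive intervals, the solution is outside every $\mathcal B_j^-$, including those of the minimizers. There $\dot U\le-c$ and $\lambda_\gamma\le C$. These gaps thus contribute at most $C$ to $\int\lambda_\gamma\,dt$.

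Fix $J\ge\max\{2,4C_1/c_0\}$ and set $l_i=J^{i-m}l/2$, so that $\sum_{i\le m}l_i\le l$. If $\Lambda_\gamma>l$, there is a first $i$ with $\int_{I_i}\lambda_\gamma\,dt>l_i$. Let $t'=\inf I_i$, and choose $t''$ with $\int_{t'}^{t''}\lambda_\gamma\,dt=l_i$. Then
$$\int_0^{t'}\lambda_\gamma\,dt\le C+\frac{2l_i}{J},\qquad t''\le C(1+l),$$
where the second bound uses $\lambda_\gamma\ge c$.

Round $t'$ down to $t_0$, and $t''$ up to $t_1$, on a fixed time grid. Choose the grid fine enough that the solution stays in the corresponding $\mathcal B_j^+$ on $[t_0,t_1]$. There are at most $C(1+l)^2$ choices of $(i,j,t_0,t_1)$.

For each choice, Lemma 2 places $x(t_0)$ in a set of volume at most $Ce^{-c_0l_i}$. By Liouville's formula and (9), the diffeomorphism $x(0)\mapsto x(t_0)$ has Jacobian at least $c\exp(-2C_1l_i/J)$ at the initial conditions in question. These initial conditions therefore have volume at most $Ce^{-c_0l_i/2}$. Since $l_i\ge cl$, summing over the choices proves the lemma. ∎

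## 5 Finite-time Stable Pose Estimation in the Presence of Noise

**Theorem 1.** *Let $U$ be a smooth Morse function on a compact Riemannian manifold $\mathcal M$ without boundary, with set of local minimizers $\mathcal C_0$, and let $\beta\in(0,1)$. There are $\sigma_0,T_0,c,C>0$, depending only on these data, with the following property. For $0<\sigma\le\sigma_0$ and any $n,u$ as in (8), there is a measurable $\Lambda:\mathcal M\to[0,\infty]$ with*
$$\operatorname{vol}\{\Lambda>l\}\le Ce^{-cl}\qquad(l\ge0),\tag{11}$$
*such that every solution of (8) satisfies*
$$\operatorname{dist}(x(t),\mathcal C_0)\le C\sigma\qquad\text{for all } t\ge T_0+\sigma^{1-\beta}\Lambda(x(0)).\tag{12}$$
*If $n=u=0$, then for almost every $x(0)$ the solution lies in $\mathcal C_0$ for all $t\ge T_0$.*

**Proof.** Define $\Lambda=\liminf_{i\to\infty}\Lambda_{1/i}$. Lemma 4 and Fatou's lemma give (11). Fix an initial condition with $\Lambda<\infty$.

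*Removing the regularization.* Take a subsequence that attains the lower limit and along which the regularized solutions converge locally uniformly. The limit $x^*$ solves (8). Since $\mathcal O$ is open, Fatou's lemma gives $\Lambda_0\le\Lambda$ along $x^*$.

The same bound holds for every solution from this initial condition. By (3), in local coordinates,
$$|X_0(t,x)-X_0(t,x^*)|\le C\lambda_0(t,x^*)\,|x-x^*| .$$
The factor $\lambda_0(t,x^*(t))$ is locally integrable as long as $x^*$ stays a fixed distance from $\mathcal C_0$. By Gronwall's inequality, every solution agrees with $x^*$ until $x^*$ is inside the ball $\mathcal B_j^-$ of a minimizer, and forever if this never happens. After that time no solution visits $\mathcal O$, by Lemma 3(iii).

*Bounding the time.* Let $\tau$ be the first time at which a solution meets $G\setminus\mathcal O$, the part of $G$ near the minimizers. For $t\le\tau$, let $t_G$ be the time spent in $G$ during $[0,t]$. Lemma 3(i) gives $t_G\le C\sigma^{1-\beta}\Lambda$.

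Let $\varrho(v)$ be the distance from $v\in\mathbb R$ to the set of critical values. The Morse property gives $\varrho(U)\le C|\nabla U|^2$ on $\mathcal M$. Define $\Phi$ by
$$\Phi'(v)=\big(\varrho(v)+\sigma^2\big)^{-(1+\beta)/2}.$$
Because $\beta<1$, the oscillation of $\Phi\circ U$ is bounded independently of $\sigma$. By Lemma 3(i), its time derivative is at most $-c$ outside $G$ and at most $C$ on $G$. Hence $c(t-t_G)\le C+Ct_G$, and so
$$\tau\le T_0+C\sigma^{1-\beta}\Lambda .$$

After time $\tau$, Lemma 3 keeps the solution in the ball $\mathcal B_j$ of a minimizer, with $U\le U(x_j)+C\sigma^2$. This proves (12), after multiplying $\Lambda$ by a constant. If $n=u=0$, then $\Lambda$ does not depend on $\sigma$, and one may let $\sigma\to0$. ∎

The pose estimator is now obtained by applying $\phi$ directly to the measured residuals.

**Theorem 2.** *Let $\beta\in(0,1)$, $k,k_y>0$ and $y=\bar q-\hat R\bar a^m-\hat b$. Consider the estimator $\dot{\hat R}=\hat R\hat\Omega^\times$, $\dot{\hat b}=\hat R\hat\nu$, where*
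$$\omega=-k\phi(s_L),\qquad \hat\Omega=\Omega^m-\hat R^{\mathsf T}\omega,\qquad \hat\nu=\nu^m+\hat R^{\mathsf T}\big(\omega^\times(\bar q-\hat b)+k_y\phi(y)\big).\tag{13}$$
*There are $\sigma_0,T_0,c,C>0$, depending only on $\beta$, $K$ and the points $q_i$, such that the following hold whenever $\sigma=\epsilon+(\eta/k)^{1/\beta}\le\sigma_0$.*

(a) *For each noise signal there is a function $\Lambda$ on SO(3) with $\mu\{\Lambda>l\}\le Ce^{-cl}$ such that, wherever $\Lambda(Q(0))<\infty$, every solution satisfies*
$$\operatorname{dist}(Q(t),I)\le C\sigma\qquad\text{for } kt\ge T_0+\sigma^{1-\beta}\Lambda(Q(0)).$$

(b) *Suppose $|\bar a|\le a_{\max}$. Put $y_0=\bar q-\hat R\bar a-\hat b$ and $\sigma_y=\epsilon+((a_{\max}\eta+\eta_\nu)/k_y)^{1/\beta}$. Then $|b-\hat b|\le C(\sigma_y+a_{\max}\sigma)$ at those times in (a) that also satisfy $k_yt\ge C|y_0(0)|^{1-\beta}$.*

(c) *Without noise, for almost every $Q(0)$, the pose and velocity estimates are exact for $t\ge\max\{T_0/k,\ C|y_0(0)|^{1-\beta}/k_y\}$.*

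**Proof.** By (4) and (5), the attitude error satisfies (8) in the time variable $kt$, with
$$n=Q(NQ-Q^{\mathsf T}N^{\mathsf T}),\qquad u=-\zeta^\times Q/k .$$
These fields have $C^1$ norms at most $C\epsilon$ and $C\eta/k$. Theorem 1, applied with a constant multiple of $\sigma$, gives (a).

Using $\dot{\bar a}=-\Omega^\times\bar a-\nu$, one obtains
$$\dot y_0=-\omega^\times y_0-k_y\phi(y_0-\hat R\bar\wp)-\hat R(\delta_\Omega^\times\bar a+\delta_\nu).$$
The first term is orthogonal to $y_0$. The computation in Lemma 3(i) then gives $\frac{d}{dt}|y_0|\le-\frac18k_y|y_0|^\beta$ whenever $|y_0|>8^{1/\beta}\sigma_y$. Since $b-\hat b=y_0-(R-\hat R)\bar a$, part (b) follows.

Without noise, these estimates give $Q=I$ and $y_0=0$ by the stated time. The corrections in (13) then vanish, which proves (c). ∎

**Note.** For any fixed noise signal and a uniformly distributed initial estimate, the attitude is recovered with probability at least $1-\delta$ by time $\big(T_0+C\sigma^{1-\beta}\log(C/\delta)\big)/k$. The cost of higher confidence thus vanishes with the noise.

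## 6 Limits on Robustness

The next result shows that the power $\sigma^{1-\beta}$ cannot be improved. The value $\beta=1$ is allowed here.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $\beta\in(0,1]$ and $T>0$.*

(a) *For $0<\epsilon\le1$, every estimator in $\mathcal H(\beta,k,\ell)$ satisfies*
$$P(T)\ge c\exp\big(-CT(k\epsilon^{\beta-1}+\ell)\big).$$
*Rigid point cloud noise alone achieves this.*

(b) *For $0<\eta\le k$ and $r=(\eta/4k)^{1/\beta}$, every estimator in $\mathcal H_0(\beta,k)$ satisfies*
$$P(T)\ge c\,r^3\exp\big(-CTkr^{\beta-1}\big).$$
*Gyro noise alone achieves this.*

(c) *Suppose the noise also includes errors of size $\epsilon\in(0,1]$ in the arguments $\hat R$ and $z$ of $(f,h)$. Then the bound in (a) holds with $\ell=0$ whenever $(f,h)$ is $\beta$-Hölder with constant $k$ in $(Q^m,\hat R,z)$. In this case $C$ depends on the dimension of $z$.*

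**Proof.** (a) Let $\chi$ be a smooth probability density on SO(3), supported within $\epsilon$ of $I$, with $\int|\nabla\chi|\,d\mu\le C/\epsilon$. Suppressing the other arguments, define
$$\bar f(Q)=\int f(SQ)\chi(S)\,d\mu(S)=\int f(S)\chi(SQ^{\mathsf T})\,d\mu(S),$$
and define $\bar h$ likewise. The derivative of the kernel with respect to $Q$ has integral zero. In differentiating, one may therefore replace $f(S)$ by $f(S)-f(Q)$, which is at most $k\epsilon^\beta$ on the support. Hence $(\bar f,\bar h)$ is Lipschitz in this argument, with constant $Ck\epsilon^{\beta-1}$.

Consider the averaged system $\dot Q=Q\bar f^\times$, $\dot z=\bar h$, with $\hat R=Q^{\mathsf T}R$. By (1) and (6), the separation $\operatorname{dist}(Q,Q')+|z-z'|$ of two solutions grows at most like $e^{\Gamma t}$, where $\Gamma=Ck\epsilon^{\beta-1}+\ell$.

The map $Q(0)\mapsto Q(T)$ of the averaged system is continuous and homotopic to the identity. It has degree one and is therefore onto. Choose an initial condition that is mapped to a half-turn. The closed ball of radius $\frac\pi4e^{-\Gamma T}$ about it is mapped to errors of at least $3\pi/4$.

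Now use the signals $S_i$ of Lemma 1 as rigid noise. For large $i$, every solution starting in this ball has error at least $\pi/2$ at time $T$. Otherwise the Arzelà–Ascoli theorem would produce an averaged solution from the ball with error at most $\pi/2$. The ball has measure at least $ce^{-3\Gamma T}$.

(b) By Peano's theorem in reversed time, the noise-free equation has a solution $Q^*$ on $[0,T]$ that ends at a half-turn. Put $\tau=r^{1-\beta}/(4k)$. Every ball of radius $r\le1/4$ is covered by $N_0$ balls of radius $r/2$ centered in it, where $N_0$ is an absolute constant.

The noise is constructed inductively. At time $t_i=i\tau$, there will be a family of solutions within $r$ of $Q^*(t_i)$ whose initial conditions have outer measure at least $cr^3N_0^{-i}$. This holds for $i=0$.

At time $t_i$, select a covering ball that carries at least a fraction $1/N_0$ of this outer measure. Write its center as $\exp(v^\times)Q^*(t_i)$, with $|v|\le r$. On $[t_i,t_{i+1}]\cap[0,T]$ apply $\zeta=v/\tau$, which satisfies $|\zeta|\le4kr^\beta=\eta$. The curve
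$$Y(t)=\exp\Big(\frac{t_{i+1}-t}{\tau}\,v^\times\Big)Q^*(t)$$
solves $\dot Y=Yf(t,Q^*)^\times-\zeta^\times Y$ and stays within $r$ of $Q^*$.

Continue each selected solution in any way. By (1), $\Delta=\operatorname{dist}(Q,Y)$ satisfies
$$\dot\Delta\le k(\Delta+r)^\beta\le2kr^\beta\qquad\text{while }\Delta\le r .$$
Since $\Delta(t_i)\le r/2$ and $2kr^\beta\tau=r/2$, it follows that $\Delta\le r$ throughout the step. As $Y(t_{i+1})=Q^*(t_{i+1})$, the induction continues.

After at most $1+T/\tau$ selections, the remaining solutions are within $2r\le1/2$ of a half-turn at time $T$. This proves (b).

(c) Average over the errors in all three arguments. The averaged maps are Lipschitz in all of them, with constant $Ck\epsilon^{\beta-1}$. The rest of the proof of (a) is unchanged. ∎

**Corollary 1.** *Fix $\beta\in(0,1)$ and the points $q_i$. There are $\sigma_0,T_1,c,C>0$ such that, whenever $0<\sigma=\epsilon+(\eta/k)^{1/\beta}\le\sigma_0$ and $kT\ge T_1$,*
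$$\exp\big(-CkT\sigma^{\beta-1}\big)\le\inf_{\mathcal H_0(\beta,k)}P(T)\le\exp\big(-ckT\sigma^{\beta-1}\big).$$
*The upper bound is attained by (13), with a gain independent of $\epsilon$, $\eta$ and $T$. If $\eta=0$, the same bounds hold over $\mathcal H(\beta,k,\ell)$ for every $\ell\le k\epsilon^{\beta-1}$.*

**Proof.** One of the two terms in $\sigma$ is at least $\sigma/2$. Apply the corresponding part of Theorem 3. The prefactors are absorbed into the exponent, because $\log(1/\sigma)\le C\sigma^{\beta-1}$ and $kT\ge T_1$.

For the upper bound, fix $K$. By (3), the estimator (13) with gain a small constant multiple of $k$ belongs to $\mathcal H_0(\beta,k)$. Theorem 2(a) gives the bound for large $T_1$. ∎

**Remark 1.** Some restriction on the use of internal states is necessary. An estimator may filter the data in $\mathbb R^{3\times3}$ and project onto SO(3) once the filter has settled. It may then start the attitude law (13) with this computed attitude and its exactly known rate in place of the measurements. Theorem 2(c) gives $P(T)=0$ for small noise and large $T$. Such an estimator is non-Lipschitz in states that it reads without error, so neither (a) nor (c) of Theorem 3 applies.

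## 7 Comparison with Other Pose Estimation Schemes

### 7.1 Lipschitz and Unit Vector Gains

For $\beta=1$, Theorem 3(a) gives $P(T)\ge ce^{-C(k+\ell)T}$, however small the noise. In contrast, the exponent of (13) diverges as the noise vanishes. One might expect the sliding mode limit $\beta=0$ to be better still. For the unit vector gain this is false.

**Proposition 1.** *Let $\omega=-k\,s_L/|s_L|$, with exact gyros. For every sufficiently small $\epsilon>0$, there is a rigid noise for which the solutions from a nonempty open set stay within $\epsilon$ of a half-turn for all time.*

**Proof.** Write $Q=\exp((\pi+\vartheta)e_1^\times)\exp(v^\times)$ with $v\perp e_1$. Take $S=\exp(\pm\epsilon e_1^\times)$, changing the sign every $\epsilon/(8k)$ units of time. Then
$$s(Q^m)=-(k_2+k_3)\sin(\vartheta\pm\epsilon)\,e_1+Bv+O(|v|^2).$$
Here $B$ preserves $e_1^\perp$, and on that plane it is close to $\operatorname{diag}(k_1-k_3,\,k_1-k_2)\succ0$. For $|\vartheta|\le\epsilon/2$ and small $v$, the kinematics give
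$$\dot\vartheta=\pm k+O(|v|^2),\qquad \dot v=-\frac{k\,Bv}{(k_2+k_3)|\sin(\vartheta\pm\epsilon)|}\pm k\,v\times e_1+O(|v|^2).$$
Thus $|v|$ decays exponentially. The integral of $\pm k$ never exceeds $\epsilon/8$ in size. If $|\vartheta(0)|<\epsilon/8$ and $|v(0)|$ is small enough, then $|\vartheta|<\epsilon/2$ forever. ∎

### 7.2 The FTS-PE

The FTS-PE has positive gains $k_p,k_\omega,\alpha$ and an exponent $p\in(1,2)$. Put $\beta=2/p-1$. With rigid noise and exact gyros, its attitude equations (Hashkavaei et al., 2026, Theorem 1) are
$$\dot Q=Q\omega^\times,\qquad \dot\omega=F(Q^m,\omega)=-k_ps-k_\omega\phi\big(\omega+\alpha\phi(s)\big)-\alpha D\phi(s)B\omega,\tag{14}$$
where $s$ and $B$ are evaluated at $Q^m$. The position estimate does not enter these equations.

The last term is singular at $s=0$. Without noise, (14) is interpreted through the variable $\Psi=\omega+\alpha\phi(s)$, which gives the continuous system
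$$\dot Q=Q\big(\Psi-\alpha\phi(s)\big)^\times,\qquad \dot\Psi=-k_ps-k_\omega\phi(\Psi).\tag{15}$$
The almost global convergence stated by Hashkavaei et al. can be proved for (15) directly.

**Proposition 2.** *From almost every initial condition, every solution of (15) reaches $(I,0)$ in finite time and stays there.*

**Proof.** The proper Morse function $V=k_pU+\frac12|\Psi|^2$ satisfies $\dot V=-k_p\alpha|s|^{1+\beta}-k_\omega|\Psi|^{1+\beta}$. By Barbalat's lemma, each solution tends to a critical point of $V$, with value $V_\infty$. Nearby, $\dot V\le-c(V-V_\infty)^{(1+\beta)/2}$, so it arrives in finite time. No solution leaves $(I,0)$. It remains to show that almost no solution meets another critical point first.

At such a point use normal coordinates $(x,\Psi)$, and let $A$ be the Hessian of $U$. Let $Z$ be the compact set of points from which some solution stays forever in the closed ball of radius $r$. For the difference of two such solutions, put $\mathcal W=-\delta x^{\mathsf T}A\,\delta x-|\delta\Psi|^2$.

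Integrate (10) and (2) along segments, letting $\gamma\to0$ in (10). This shows that the two $\phi$ terms of (15) contribute at least $cr^{\beta-1}(|\delta x|^2+|\delta\Psi|^2)$ to $\dot{\mathcal W}$. The other terms are smooth, so $\dot{\mathcal W}\ge c|\mathcal W|$ for small $r$. Boundedness forces $\mathcal W\le0$. Hence $Z$ meets each line parallel to a negative eigenvector of $A$ at most once, and $Z$ is null.

Before a solution meets a critical point, the zeros of $s$ and $\Psi$ are simple. Indeed, $\dot s=B\Psi\ne0$ where $s=0$, and $\dot\Psi=-k_ps\neq0$ where $\Psi=0$. Thus $\int_0^t(|s|^{\beta-1}+|\Psi|^{\beta-1})\,dt$ is finite.

A nonequilibrium solution that first meets the chosen point lies in $Z$ at an earlier rational time $t$. Fix $t$ and an integer bound on this integral. By (1), (3) and Gronwall's inequality in reversed time, the corresponding initial conditions form a Lipschitz image of a subset of $Z$. A countable union of such images is null. ∎

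This convergence does not survive noise.

**Theorem 4.** *Let $k_p,k_\omega,\alpha>0$, $p\in(1,2)$ and $\epsilon>0$ be arbitrary, and let the gyros be exact. There are a rigid noise with periodic $S(t)$ and $\operatorname{dist}(S,I)\le\epsilon$, and a nonempty open set of initial conditions $(Q(0),\omega(0))$, with the following property. The solutions of (14) from this set exist for all $t\ge0$, remain where $F$ is smooth, and keep $Q(t)$ within $\epsilon$ of the half-turn $Q_0=\operatorname{diag}(-1,-1,1)$.*

**Proof.** Let $e=e_3$. For small $\theta$, let $Q_\theta$ be the rotation about $e$ near $Q_0$ with $s(Q_\theta)=\theta e$. Then $B_\theta=B(Q_\theta)$ satisfies $B_\theta e=-b_\theta e$ with $b_\theta>0$, and
$$B_0=-\operatorname{diag}(k_2-k_3,\ k_1-k_3,\ k_1+k_2)\prec0 .$$

Given scalar signals $\theta(t)$ and $w(t)$, put $\psi(t)=\int_0^tw$ and
$$Q=\exp(\psi e^\times)\,Q_0\,Y,\qquad Y=\exp(x^\times),\qquad S=Q_\theta Q_0^{\mathsf T}\exp(-\psi e^\times).$$
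Equations (14) become
$$\dot Y=Y\omega^\times-w\,e^\times Y,\qquad \dot\omega=F_\theta(x,\omega):=F\big(Q_\theta\exp(x^\times),\omega\big).\tag{16}$$
At $(x,\omega)=(0,we)$, one has $\dot Y=0$, and $F_\theta$ is parallel to $e$. The map $F_\theta$ is smooth near this point if $\theta\ne0$ and $w+\alpha\phi(\theta)\ne0$. The signals are assembled from two stages.

*Reversal stage.* Fix a small $\theta_0>0$. Then $e\cdot F_{\theta_0}(0,0)<0<e\cdot F_{-\theta_0}(0,0)$. Choose $0<\varpi<\alpha\theta_0^\beta$ so small that these signs persist at $(0,we)$ for $|w|\le\varpi$.

Hold $\theta=\theta_0$, and let $w$ solve $\dot w=e\cdot F_{\theta_0}(0,we)$ from $\varpi$ to $-\varpi$. For small $\varpi$ this takes less than unit time. The curve $(0,w(t)e)$ solves (16). The flow over this stage is Lipschitz near $(0,\varpi e)$, with some constant $L_0\ge1$.

*Holding stage.* Hold $w=\varpi$ for unit time. Let $J_\theta=(F_\theta,\partial_xF_\theta,\partial_\omega F_\theta)$, evaluated at $(0,\varpi e)$. Put $H=\operatorname{diag}(1,1,\beta)$, so that $D\phi(\theta e)=|\theta|^{\beta-1}H$. There are two singular values of $\theta$ in $(-\theta_0,0]$.

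The first is $\theta_*=-(\varpi/\alpha)^{1/\beta}$. There only the derivative of the $k_\omega$ term is unbounded, and
$$\frac{|\varpi+\alpha\phi(\theta)|^{1-\beta}}{k_\omega}\,J_\theta\longrightarrow(0,\,A_1,\,-H)\qquad(\theta\to\theta_*),\tag{17}$$
where $A_1=-\alpha|\theta_*|^{\beta-1}H^2B_{\theta_*}$.

The second is $0$. As $\theta\uparrow0$, all terms of $J_\theta$ are $O(|\theta|^{\beta-1})$, except the one obtained by differentiating $D\phi(s)$ with respect to $x$. By symmetry of second derivatives, that term is
$$\alpha b_\theta\varpi\,\frac{d}{d\theta}\big(|\theta|^{\beta-1}H\big)B_\theta=\alpha b_\theta\varpi(1-\beta)|\theta|^{\beta-2}HB_\theta .$$
Consequently,
$$\frac{|\theta|^{2-\beta}}{\alpha b_0\varpi(1-\beta)}\,J_\theta\longrightarrow(0,\,HB_0,\,0)\qquad(\theta\uparrow0).\tag{18}$$
Thus the first singularity supplies damping, and the second supplies a restoring stiffness.

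Let $\Gamma$ be large. Choose $\theta_1$ near $\theta_*$ and $\theta_2<0$ near $0$. Give them weights equal to $\Gamma$ and $\Gamma^2$ times the scalar factors in (17) and (18), respectively. For fixed $\Gamma$, these weights can be made arbitrarily small, while the weighted sum of $J_{\theta_1}$ and $J_{\theta_2}$ approaches
$$(0,\ \Gamma A_1+\Gamma^2HB_0,\ -\Gamma H).$$
Divide the rest of a unit total weight between $\theta_0$ and $-\theta_0$ so that the average of $F_\theta(0,\varpi e)$ is zero. This is possible because these two values point in opposite directions along $e$. Their contribution to the derivatives is bounded independently of $\Gamma$.

The averaged version of (16) now has an equilibrium at $(0,\varpi e)$. The first equation linearizes to $\dot x=\delta\omega+\varpi\,x\times e$. In the variables $(x,\delta\omega/\Gamma)$, the linearization is therefore
$$\Gamma\left[\begin{pmatrix}0&I\\ HB_0&-H\end{pmatrix}+O(1/\Gamma)\right].$$
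The leading matrix describes three uncoupled damped oscillators and is Hurwitz. In the original variables, the derivative of the time-one map thus has norm at most $C\Gamma e^{-c\Gamma}$. Fix $\Gamma$, and then $\theta_1,\theta_2$, so that this norm is below $1/(4L_0)$.

For small $r$, the averaged flow takes the closed ball of radius $r$ about $(0,\varpi e)$ into the ball of radius $r/(3L_0)$. It does so within the region where all four fields are smooth. By Lemma 1 and compactness, sufficiently fast switching among the four values of $\theta$ takes the same ball into the ball of radius $r/(2L_0)$, also within that region. Following this with the reversal stage takes it into the ball of radius $r/2$ about $(0,-\varpi e)$.

*Closing the cycle.* The rotation $\Sigma=\operatorname{diag}(1,-1,-1)$ commutes with $K$ and reverses $e$. Hence (16) is invariant under
$$(x,\omega,\theta,w)\mapsto(\Sigma x,\Sigma\omega,-\theta,-w).$$
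Repeating the two stages with the signals $(-\theta,-w)$ returns the solutions to the original ball. Extend the signals periodically.

The signal $w$ has mean zero and period at most $4$. Thus $\psi$ and $S$ are periodic, with $|\psi|\le4\varpi$. It follows that $\operatorname{dist}(S,I)\le C\theta_0+4\varpi$ and $\operatorname{dist}(Q,Q_0)\le4\varpi+|x|$. Both are at most $\epsilon$ when $\theta_0$, $\varpi$ and $r$ are small enough and the switching is fast enough. ∎

**Remark 2.** For $p=1$, the system (14) is smooth, and its linearization at $(Q_0,0)$ has a positive eigenvalue. Small noise cannot then hold an open set near that point (Angeli and Praly, 2011). Robustness therefore does not transfer from the Lipschitz design to its finite-time version. The noise in Theorem 4 is adversarial and rapidly switching. The theorem makes no claim about random noise, or about velocity noise alone, which is the setting of Corollary 1 of Hashkavaei et al. (2026).

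## 8 Conclusion

This paper gives a quantitative form of the topological obstruction for Hölder-continuous pose estimation under small bounded noise. For memoryless estimators, the optimal decay rate of the failure probability has order $k\sigma^{\beta-1}$, and an explicit estimator attains this order at all small noise levels. The rate diverges as the noise vanishes, which is impossible for Lipschitz estimators. This is a precise sense in which a finite-time design can be more robust than a smooth one. The advantage depends on the structure of the estimator, since arbitrarily small noise can trap both the unit vector gain and the FTS-PE. The constants obtained here are not optimized. Finding their sharp values, and extending the upper bound to estimators with gyro bias states and to sampled measurements, are directions for future work.
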